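# Aggregating Credences into Beliefs: Oligarchy and Impossibility Results under Bounded Holism

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard impossibility results on aggregating credences into collective binary beliefs assume that the verdict on a proposition depends only on the credences in that proposition. We let it depend on the credences in any $k$ propositions, chosen separately for each proposition but fixed across profiles. Assuming universal domain and certainty preservation, we prove the following. (1) On a finite algebra, every deductively closed rule of this kind is a premise-based oligarchy with at most $k2^{k+3}$ premises, whatever the numbers of worlds and individuals. Exponential growth in $k$ is unavoidable. On arbitrary algebras with finitely additive credences, deductive closure and the existence of such a $k$ characterize the premise-based oligarchies. (2) On the algebra of $m$ worlds with $2^k<m-1$, adding zero preservation, anonymity and neutrality leaves only the trivial rule. (3) A complete and consistent rule on that algebra needs $k\ge (m-1)/\lceil\log_2m\rceil$. On general finite agendas, the existence of such a rule is undecidable for every fixed $k\ge19$.

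## 1 Introduction

A panel of experts may report probabilities and yet be expected to issue plain, logically coherent conclusions. Turning the former into the latter is the problem of binarizing belief aggregation. Wang [17] showed that, on a non-trivial algebra and under mild conditions, deductive closure forces the group to believe only what a fixed set of its members are all certain of. Wang and Kim [18] identified the agendas on which this result and two related ones hold. Dietrich and List [7, 8] obtained counterparts for a single agent.

These results assume independence: the verdict on a proposition may use no credences except those in that proposition. The usual response is to accept some holism. Premise-based procedures settle a few basic questions and derive the rest. Other rules, such as those in [12, 13], consult the whole credence function. It is natural to look for a middle way, in which each proposition is judged by a few propositions relevant to it and different subjects use different evidence. The known theorems do not say what this middle way contains.

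We determine what it contains when the agenda is an algebra. Assume universal domain, certainty preservation and deductive closure. If no verdict consults more than $k$ propositions, then there is a *single* list of premises for the entire agenda, whose length is bounded in terms of $k$ alone. The credences in combinations of these premises may be used in any way. About everything else, the group can only defer to the conditional certainties of some of its members. Thus the premise-based approach follows from a limit on information that makes no mention of premises. We then bound the amount of holism needed to escape the triviality and impossibility results. Finally, we show that once $k\ge19$, the impossibility result has no decidable agenda condition.

The closest earlier work is Dietrich's [6]. He introduced independence relative to a relevance relation in judgment aggregation, and proved impossibility theorems under structural assumptions on that relation. Dietrich and Mongin [9] take a set of premises as given and impose independence on it. We restrict only the size of the relevance sets, and the premises appear in the conclusion. In preference aggregation, some weakenings of independence collapse into the original axiom [1], while others admit many new rules [2]. Our undecidability theorem is closest in spirit to Larrauri's theorem [11] that it is undecidable whether the basic linear programming relaxation solves a promise constraint satisfaction problem. In our problem, inputs and outputs obey the same Boolean constraints and the rule may choose what each verdict consults. We give a direct reduction.

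## 2 Binarizing Belief Aggregation and Bounded Holism

We use the framework of [18]. Except in Theorem 2, $W$ is a finite non-empty set of worlds. An *agenda* $\mathcal A$ is a non-empty, complement-closed family of subsets of $W$. The individuals form a set $N=\{1,\dots,n\}$ with $n\ge1$. A *profile* $P=(P_i)_{i\in N}$ consists of probability functions on $W$, of which only the values on $\mathcal A$ are reported. We write $P(A)$ for the vector $(P_i(A))_{i\in N}$, $P(w)$ for $P(\{w\})$, and $\operatorname{supp}P$ for $\{w:P(w)\ne0\}$.

A *binarizing aggregator* (BA) $F$ assigns to each profile in its domain a function $F(P):\mathcal A\to\{0,1\}$. We identify $F(P)$ with the set of believed propositions. The following requirements will be used.

- Universal Domain (UD): the domain consists of all profiles.
- Opinionated Domain (OD): the domain consists of the profiles in which each individual is certain of some world. This is the setting of judgment aggregation.
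- Certainty Preservation (CP) and Zero Preservation (ZP): $F(P)(A)=1$ if $P(A)=(1,\dots,1)$, and $F(P)(A)=0$ if $P(A)=0$, respectively.
- Collective Deductive Closure (CDC): $F(P)$ contains every $A\in\mathcal A$ with $\bigcap F(P)\subseteq A$.
- Collective Consistency (CCS) and Completeness (CCP): $\bigcap F(P)\neq\emptyset$, and $F(P)$ contains $A$ or $\overline A$ for each $A\in\mathcal A$, respectively.
- Anonymity (AN): permuting the individuals does not change $F(P)$.
- Independence (IND): $F(P)(A)$ is a function of $P(A)$, for each $A\in\mathcal A$.

We replace IND by the following requirement, where $k\ge1$.

- $k$-Independence ($k$-IND): for each $A\in\mathcal A$ there is a set $R(A)\subseteq\mathcal A$ of at most $k$ propositions such that $F(P)(A)$ is a function of $(P(B))_{B\in R(A)}$.

No continuity, monotonicity or measurability is assumed. Given CP and ZP, 1-IND is the same as IND, as one sees from profiles in which everyone is certain of the same world. We say that $F$ has *bounded holism* if it satisfies $k$-IND for some $k$.

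An *oligarchy* believes $A$ iff $P_i(A)=1$ for all $i$ in a fixed non-empty $M\subseteq N$. It is the *trivial rule* if $M=N$. For $\mathcal A=2^W$, $|W|\ge3$ and $n\ge2$, the known results [17, 18] are these.

1. The BAs satisfying UD, CP, ZP, IND and CDC are the oligarchies.
2. The only one that also satisfies AN is the trivial rule.
3. No BA satisfies UD, CP, IND, CCS and CCP.

On general agendas of contingent propositions, the third statement holds iff the agenda is *blocked*. This is a finite condition on chains of conditional entailments [18, Theorem 3].

A proposition *separates* two worlds if it contains exactly one of them. A finite set of propositions generates a partition $\Pi$ of $W$, whose *cells* are the classes of worlds that none of these propositions separates. We put $P|_\Pi=(P(X))_{X\in\Pi}$.

**Definition 1 (Premise-based Oligarchy).** Let $\mathcal A$ be an algebra, and let $\Pi$ be generated by finitely many members of $\mathcal A$, called *premises*. A BA $F$ is a *premise-based oligarchy* over $\Pi$ if there are coalitions $M(X,p)\subseteq\{i:p_i(X)>0\}$, one for each cell $X$ and each possible value $p$ of $P|_\Pi$, such that

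$$F(P)(A)=1\iff P_i(X\setminus A)=0\ \text{ for all }X\in\Pi\text{ and all }i\in M(X,P|_\Pi).\tag{1}$$

Such a rule has two stages. First, the credences in the cells determine which cells are ruled out (those with an empty coalition) and who is in charge of each remaining cell. Second, the group believes $A$ iff everyone in charge of a cell is certain of $A$ conditional on that cell. With no premises and ZP, we recover the ordinary oligarchies.

Every premise-based oligarchy satisfies CP and CDC. It satisfies $2|\Pi|$-IND, since (1) uses only the propositions $X$ and $X\setminus A$. It satisfies ZP iff it never rules out all cells.

## 3 The Oligarchy Result under Bounded Holism

This section establishes the main theorem, which is a converse of the last observation. Until Theorem 1 is proved, let $\mathcal A=2^W$, let $F$ satisfy UD or OD together with CP, CDC and $k$-IND, and put $K=2^k$. Under OD, every movement of probability mass below stays within the domain.

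The *core* of $P$ is $C(P)=\bigcap F(P)$. By CDC, the group believes exactly the supersets of $C(P)$. By CP, $C(P)\subseteq\operatorname{supp}P$. Define
$$\varphi_B(P)=1-F(P)(\overline B),$$
so that $\varphi_B(P)=1$ iff $B$ meets the core. Write $\varphi_w$ for $\varphi_{\{w\}}$ and $R_B$ for $R(\overline B)$. Two facts are immediate.

(Fact 1) $\varphi_B=\max_{w\in B}\varphi_w$, where $\varphi_\emptyset=0$.

(Fact 2) If $B\cap\operatorname{supp}P=B'\cap\operatorname{supp}P$, then $\varphi_B(P)=\varphi_{B'}(P)$.

**Definition 2 (Interchangeable Worlds).** A *$\{u,v\}$-transfer* is a pair of profiles that agree at all worlds other than $u$ and $v$. We write $u\sim_Bv$ if $\varphi_B(P)=\varphi_B(P')$ for every $\{u,v\}$-transfer $(P,P')$, and $\sim_w$ for $\sim_{\{w\}}$. The worlds $u,v$ are *interchangeable* if $u\sim_Bv$ for every $B$ that does not separate them.

**Lemma 1.** *The relation $\sim_B$ is an equivalence relation, and $\varphi_B(P)$ is determined by the credences in its classes. Worlds that no member of $R_B$ separates are equivalent. In particular, there are at most $K$ classes.*

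*Proof.* A transfer can be carried out one individual at a time, and mass moving between two worlds can be routed through a third. This gives transitivity. Collecting the mass of each class at a representative leaves $\varphi_B$ unchanged, which gives the second claim. The rest follows from $k$-IND. ∎

Each of the many relations $\sim_w$ has few classes, and we must show that they nearly have a small common refinement. The difficulty is that the maximum in Fact 1 can conceal the behaviour of its terms. We overcome this by moving the mass to where the other terms vanish.

For each $w$, fix a set $T_w$ of representatives of the classes of $\sim_w$, with $w\in T_w$. Call $B$ *free* if $T_w\cap B=\{w\}$ for all $w\in B$. Subsets of free sets are free.

**Lemma 2.** *(1) $W$ can be partitioned into at most $2K-1$ free sets.*

*(2) If $B$ is free, $u,v\notin B$ and $u\sim_Bv$, then $u\sim_wv$ for every $w\in B$.*

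*Proof.* (1) Join each $w$ to the other members of $T_w$, of which there are at most $K-1$. Every subgraph has average degree at most $2K-2$, and so has a vertex of at most that degree. By induction, the graph has a proper colouring with $2K-1$ colours. The colour classes are free.

(2) Take a $\{u,v\}$-transfer. In both profiles, move the mass of each world outside $\{u,v\}$ to its representative in $T_w$. This preserves $\varphi_w$ and yields another $\{u,v\}$-transfer. The new profiles are supported on $T_w\cup\{u,v\}$, which meets $B$ only in $w$. On them $\varphi_w=\varphi_B$ by Fact 2, and the two values of $\varphi_B$ agree. ∎

The next lemma takes the place of the contagion lemma of [18]. Its maximality argument resembles those that relate cut-rank to neighbourhood diversity in graphs; see [15].

**Lemma 3 (Common Premises).** *There are at most $4kK+2$ propositions generating a partition $\Pi_1$ with the following property:*

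$$\text{if }u,v\text{ lie in the same cell, then }u\sim_wv\text{ for all }w\notin\{u,v\}.\tag{2}$$

*Proof.* Fix a free set $B$. For $D\subseteq B$, write $u\equiv_Dv$ if $u\sim_wv$ for all $w\in D$. By Lemma 2(2), $u\sim_Dv$ implies $u\equiv_Dv$ whenever $u,v\notin D$.

Consider pairs $(D,E)$ with $D\subseteq B$ and $E\subseteq W\setminus D$ such that no two members of $E$ are $\equiv_D$-equivalent. No two members of $E$ are then $\sim_D$-equivalent, so $|E|\le K$. Choose a pair with $|E|$ maximal, and with $D$ minimal for this $E$. If the members of $D$ are added one at a time, each must strictly refine the induced partition of $E$. Hence $|D|\le K-1$, and the set $Z_B=D\cup E$ has at most $2K-1$ members.

Suppose that $u,v\notin Z_B$ and that no member of $R_D\cup R_{B\cap E}$ separates them. We claim that $u\sim_wv$ for all $w\in B\setminus\{u,v\}$.

If $w\in E$, apply Lemma 2(2) to the free set $B\cap E$.

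If $w\notin E$, put $D'=D\cup\{w\}$. This set is disjoint from $E\cup\{u,v\}$, and no two members of $E$ are $\equiv_{D'}$-equivalent. By the maximality of $|E|$, there are $e,e'\in E$ with $u\equiv_{D'}e$ and $v\equiv_{D'}e'$. Since $u\sim_Dv$, we have $e\equiv_Du\equiv_Dv\equiv_De'$. Therefore $e=e'$, so $u\equiv_{D'}v$. This proves the claim.

Do this for each free set in the partition of Lemma 2(1), collecting at most $2k(2K-1)$ propositions. The union $Z$ of the sets $Z_B$ has fewer than $2^{2k+2}$ members. Give these members distinct non-zero binary codes of length $2k+2$, and give all other worlds the code zero. The bits define $2k+2$ further propositions, which make each member of $Z$ a singleton cell. Property (2) follows, and the total is at most $4kK+2$. ∎

**Lemma 4.** *Let $\Pi_1$ satisfy (2), and let $T$ contain exactly one world from each cell. If $u,v\notin T$ lie in the same cell and $u\sim_{\overline T}v$, then $u$ and $v$ are interchangeable.*

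*Proof.* By Fact 1 and (2), it suffices to prove $u\sim_{\{u,v\}}v$. Take a $\{u,v\}$-transfer. In both profiles, move the mass of each world outside $\{u,v\}$ to the member of $T$ in its cell. By (2), this preserves $\varphi_u$ and $\varphi_v$. The new profiles form a $\{u,v\}$-transfer supported on $T\cup\{u,v\}$. On them $\varphi_{\{u,v\}}=\varphi_{\overline T}$, and the two values of $\varphi_{\overline T}$ agree. ∎

**Lemma 5.** *Suppose that any two worlds in the same cell of $\Pi$ are interchangeable and that no cell has exactly two members. Then $F$ is a premise-based oligarchy over $\Pi$.*

*Proof.* Fix a cell $X$ and a value $p$, and consider only profiles with $P|_\Pi=p$. It suffices to find $M\subseteq\{i:p_i(X)>0\}$ such that a world $w\in X$ lies in $C(P)$ iff $P_i(w)>0$ for some $i\in M$.

By Lemma 1, for each $w\in X$ we have $\varphi_w(P)=g_w(P(w))$ for some function $g_w$, with $g_w(0)=0$. If $X=\{w\}$, take $M=\{i:p_i(X)>0\}$ when $g_w(p(X))=1$, and $M=\emptyset$ otherwise.

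Let $|X|\ge3$. Take distinct $u,v\in X$ and vectors $a,b\ge0$ with $a+b\le p(X)$; under OD, take 0/1 vectors. Place $a$ on $u$, $b$ on $v$, and the remaining mass of $X$ on a third world. Since $u\sim_{\{u,v\}}v$, we obtain
$$\max\{g_u(a),g_v(b)\}=g_u(a+b)=g_v(a+b).$$
Thus the functions $g_w$ for $w\in X$ are one function $g$, and $g(a+b)=\max\{g(a),g(b)\}$. In particular, $g$ is monotone and $g(a)=\max_ig(a_i\mathbf e_i)$, where the $\mathbf e_i$ are the unit vectors.

If $0<a_i\le p_i(X)$, choose a positive integer $r$ with $p_i(X)/r\le a_i$; under OD, take $r=1$. Then
$$g(p_i(X)\mathbf e_i)=g(p_i(X)\mathbf e_i/r)\le g(a_i\mathbf e_i)\le g(p_i(X)\mathbf e_i).$$
So $M=\{i:g(p_i(X)\mathbf e_i)=1\}$ has the required property. ∎

**Theorem 1 (The Oligarchy Result under Bounded Holism).** *Let $W$ be finite and $\mathcal A=2^W$.*

*(1) Every BA satisfying UD or OD together with CP, CDC and $k$-IND is a premise-based oligarchy with at most $k2^{k+3}$ premises.*

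*(2) For each $k\ge3$ and for either domain, there are $W$, $N$ and such a BA, also satisfying ZP, that needs at least $2^{k-3}$ premises.*

*Proof.* (1) Take $\Pi_1$ from Lemma 3 and $T$ as in Lemma 4. Add $T$ and the members of $R_{\overline T}$ to the premises. Two distinct worlds in the same new cell both lie outside $T$, so they are interchangeable by Lemma 4. Add one more premise containing exactly one world from each two-element cell, and apply Lemma 5. The number of premises is at most $4kK+k+4\le8kK$.

(2) Let $|S|=2^{k-3}$, and let $W$ be the disjoint union of $S$ and $\{0,1\}^S$. For $t\in S$, put $A_t=\{x\in\{0,1\}^S:x_t=1\}$. There is one individual for each $s\in S$, and there are two more, $\alpha$ and $\beta$. Call $P$ *$t$-exceptional* if each individual $s$ is certain of the world $s$, $\alpha$ is certain of $t$, and $\beta$ is certain of $A_t$. Let the core be $\operatorname{supp}P\setminus\{t\}$ if $P$ is $t$-exceptional, and $\operatorname{supp}P$ if $P$ is not exceptional for any $t$. This rule satisfies CP, CDC and ZP.

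If $|B\cap S|\ne1$, then $\varphi_B(P)=0$ iff $P(B)=0$. If $B\cap S=\{t\}$, then $\varphi_B(P)=0$ iff either $P(B)=0$, or $P$ is $t$-exceptional and $P_\beta(B)=0$. This is determined by the credences in $B$, $S$, $A_t$ and $k-3$ propositions that encode the members of $S$ in binary. So $k$-IND holds.

Let $x,x'\in\{0,1\}^S$ with $x_t=1$ and $x'_t=0$. Take the $t$-exceptional profile in which $\beta$ is certain of $x$. Moving $\beta$'s mass to $x'$ brings $t$ into the core without changing $P(t)$. By (1), $x$ and $x'$ must lie in different cells. Hence there are at least $2^{|S|}$ cells and at least $|S|$ premises. ∎

Every deductively closed rule with CP on a finite algebra is premise-based for some long list of premises. The content of the theorem is that the list stays bounded as the agenda and the group grow. Two consequences follow directly from (1).

First, suppose that every individual gives every world positive probability. Then the core is a union of cells. The group believes only the consequences of one Boolean combination of the premises, however strong its members' evidence on other matters may be.

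Second, the theorem extends the dictatorship theorem of judgment aggregation on algebras [5, 16]. Assume OD, CP, $k$-IND, CCS and CCP. Then CDC holds and the core is a single world. Given $P|_\Pi$, pick a member of some non-empty coalition. That individual's world lies in the core, so the group adopts all of that individual's judgments. Thus the judgments on at most $k2^{k+3}$ premises elect a dictator.

On infinite agendas, Theorem 1 yields an exact characterization. In the next theorem, UD refers to all profiles of finitely additive probabilities, and CDC means that $F(P)$ is closed under finite intersections and supersets.

**Theorem 2 (Characterization of Premise-based Oligarchies).** *Let $\mathcal A$ be any algebra of sets. A BA with UD satisfies CP, CDC and bounded holism iff it is a premise-based oligarchy.*

*Proof.* One direction was noted after Definition 1. For the other, assume $k$-IND. By Stone duality, we may take $W$ to be a compact Hausdorff space whose clopen sets form $\mathcal A$ and are a base of the topology.

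We first consider only finitely supported profiles. By CP and CDC, $F(P)(A)$ depends only on $A\cap\operatorname{supp}P$. So $F(P)$ is again given by a core $C(P)\subseteq\operatorname{supp}P$, and $\varphi_B$ is defined for every $B\subseteq W$. Facts 1 and 2, Definition 2, the first sentence of Lemma 1, and Lemma 5 carry over verbatim. The rest of Lemma 1 holds for clopen $B$. Write $u\approx v$ for interchangeability, and call a set of mutually interchangeable worlds a *clique*.

*The relation $\approx$ is closed.* If $u\not\approx v$, then by Fact 2 a clopen set $B$ witnesses this. Take $u',v'$ in the same cells as $u,v$, respectively, of the partition generated by $B$ and $R_B$. Then $u'\sim_Bu$ and $v'\sim_Bv$, so $B$ also witnesses $u'\not\approx v'$.

*Finitely many closed cliques cover $W$.* Any finitely many non-interchangeable pairs have witnesses supported on one finite set $U$ containing these pairs. The profiles supported on $U$ give a BA on $2^U$ to which Theorem 1 applies. By (1), worlds in the same cell are interchangeable for that BA. So every finite subgraph of the graph $\not\approx$ can be properly coloured with $2^{k2^{k+3}}$ colours. By the de Bruijn–Erdős theorem [4], so can the whole graph. The closures of the colour classes are the required cliques.

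*Every world $w$ has a clopen neighbourhood that is a clique.* This is clear if $w$ is isolated. Otherwise, the union of those closed cliques that contain $w$ includes a clopen neighbourhood $O$ of $w$. This set is infinite, and all its members are interchangeable with $w$.

Take $u,v\in O\setminus\{w\}$, a $\{u,v\}$-transfer, and a set $B$ that does not separate $u,v$. Choose $y\in O\setminus\{u,v,w\}$ outside both supports. By Fact 2, we may assume that $B$ does not separate $y,w$. Moving the mass of $w$ to $y$ in both profiles then preserves $\varphi_B$. Now $w$ carries no mass, so we may alter $B$ at $w$ to put $w$ on the same side as $u,v$. Then $u\sim_Bw\sim_Bv$, and the two values of $\varphi_B$ agree. Hence $O$ is a clique.

By compactness, $W$ has a finite partition $\Pi$ into clopen cliques. After splitting the two-element cells, Lemma 5 gives (1) for finitely supported profiles. For arbitrary $P$ and $A$, choose a finitely supported profile that agrees with $P$ on the finite algebra generated by $\Pi$, $A$ and $R(A)$. Replacing $P$ by this profile changes neither side of (1). ∎

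## 4 The Triviality Result under Bounded Holism

For $k\ge2$, anonymity no longer forces triviality. For example, the group can rule out one fixed proposition whenever its average credence is low, and otherwise follow the trivial rule. Such a rule privileges a particular question. We therefore add a requirement of the kind that Douven and Williamson [10] use to generalize the lottery paradox.

**Definition 3 (Neutrality).** A BA on $2^W$ is *neutral* (NEU) if $F(\pi P)(\pi A)=F(P)(A)$ for all $P$, $A$ and permutations $\pi$ of $W$, where $(\pi P)(\pi A)=P(A)$.

**Theorem 3 (The Triviality Result under Bounded Holism).** *Let $\mathcal A=2^W$ and $m=|W|\ge2$.*

*(1) If $2^k<m-1$, the BAs satisfying UD, CP, ZP, CDC, NEU and $k$-IND are exactly the oligarchies. The only one satisfying AN is the trivial rule.*

*(2) If $k\ge\lceil\log_2m\rceil+1$ and $n\ge2$, some non-trivial BA satisfies all these requirements, including AN.*

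*Proof.* (1) Oligarchies satisfy the requirements. Conversely, let $B$ be $\{w\}$ or $W\setminus\{w\}$. By Lemma 1, two distinct worlds of $W\setminus\{w\}$ are $\sim_B$-equivalent. By NEU, the permutations fixing $w$ preserve $\sim_B$, so all worlds of $W\setminus\{w\}$ are equivalent.

Hence $\Pi_1=\{W\}$ satisfies (2). For any two worlds, Lemma 4 applies with $T$ consisting of a third world. All worlds are therefore interchangeable. Lemma 5 gives a fixed coalition, which is non-empty by ZP. Under AN it is $N$.

(2) If some individuals are each certain of a single world, let the core be the set of these worlds. Otherwise, let it be $\operatorname{supp}P$. This rule satisfies CP, ZP, CDC, NEU and AN, and it is non-trivial because $n\ge2$. Encode the worlds by $\lceil\log_2m\rceil$ propositions. An individual is certain of a world iff all their credences in these propositions are 0 or 1, and these credences then identify the world. So the verdict on $A$ needs only these propositions and $A$. ∎

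For $n\ge2$, the two parts locate the least $k$ that permits a non-trivial anonymous and neutral rule to within an additive constant of 2.

## 5 The Impossibility Result under Bounded Holism

We now require CCS and CCP, so that $F(P)$ is the set of agenda propositions true at some world. The existence of a BA with UD, CP, $k$-IND, CCS and CCP does not depend on $n$. A rule for $n$ individuals gives a rule for one by restriction to unanimous profiles. A rule for one individual can be applied to the average of $n$ credence functions, and the result also satisfies AN. We therefore take $n=1$ in the proofs.

On algebras, an argument in the style of Radon's theorem shows that holism must be almost total.

**Theorem 4 (The Impossibility Result on Algebras).** *Let $\mathcal A=2^W$ and $m=|W|\ge2$. If a BA satisfies UD, CP, $k$-IND, CCS and CCP, then $k\ge(m-1)/\lceil\log_2m\rceil$. Such a BA exists for $k=m-1$.*

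*Proof.* The core is a single world in $\operatorname{supp}P$. It is determined by the verdicts on $\lceil\log_2m\rceil$ propositions that encode the worlds, and hence by the credences in at most $k\lceil\log_2m\rceil$ propositions. If this number is less than $m-1$, some non-zero $d\in\mathbb R^W$ sums to zero on $W$ and on each of these propositions. The normalized positive and negative parts of $d$ are probability functions with the same core and disjoint supports, a contradiction.

For $k=m-1$, the whole credence function is available, and we may select the first world in its support. ∎

On general agendas, blockedness settles the case $k=1$. We show that no decidable condition can play this role for large $k$. The idea is that credences can store the counters of a machine.

A *two-counter machine* has finitely many states and two counters $a,b$. One state is halting and has no outgoing transition. Every other state does nothing, increments a counter, or tests a counter. A test has two outgoing transitions: one for the value zero, and one that decrements a positive value. It is undecidable whether such a machine halts when started with empty counters [14].

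Given a machine, add two states $s,s'$. The state $s$ does nothing and passes to $s'$. The state $s'$ tests $a$. It either decrements $a$ and returns to $s$, or finds zero and starts the original program. Also add a *reset* transition from the halting state to $s$. By inserting idle states into the original program, we may assume that no transition is a loop and that each state is incident with at most three transitions.

**Definition 4 (Configurations and Steps).** A *configuration* is a state together with a register vector $(a,b,e)\in[0,1]^3$. A *step* along a transition leads from a configuration at its source to one at its target, subject to the following equations, in which primes denote the new values.

- An increment of $a$ requires $a'=a+e$, a decrement requires $a=a'+e$, and a successful zero test requires $a=a'=0$. The same applies to $b$.
- In all these steps and in idle steps, the remaining registers, including $e$, are unchanged. These steps are called *ordinary*.
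- A reset step requires only $a'=1$ and $b'=0$.

For each transition, the solutions in $[0,1]^6$ form a product of points, segments and at most one triangle. They are exactly the convex combinations of the 0/1 solutions.

**Lemma 6.** *The machine does not halt iff there is a function $\sigma$ from configurations to $\{0,1\}$ that is preserved by every ordinary step and changed by every reset step.*

*Proof.* Suppose that the machine halts. Choose a positive integer $r$ bounding its counter values, and start at $s$ with registers $(1,0,1/r)$. The initial loop empties $a$. The machine is then simulated in units of $1/r$, and a reset returns to the starting configuration. This cycle contains exactly one reset, so no $\sigma$ exists.

Suppose that the machine does not halt. Let $\sigma=1$ exactly on the configurations joined to some $(s,(1,0,e))$ by an undirected path of ordinary steps. Every reset ends at a configuration with $\sigma=1$. So we need only show that no such path reaches the halting state. Note that $e$ is constant along the path.

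If $e=0$, then $a$ remains 1, and the path cannot leave the states $s,s'$.

If $e>0$, each configuration has at most one ordinary successor, and halting configurations have none. Whether the forward run reaches the halting state is therefore constant along the path. The run from $(s,(1,0,e))$ can leave the initial loop only with $a=b=0$. After that it follows the machine, unless it gets stuck. So it never reaches the halting state. ∎

**Theorem 5 (Undecidability of the Agenda Condition).** *Fix $k\ge19$ and $n\ge1$. No algorithm decides, given a finite agenda, whether it admits a BA satisfying UD, CP, $k$-IND, CCS and CCP.*

*Proof.* From a machine we compute an agenda that admits such a BA iff the function $\sigma$ of Lemma 6 exists. The worlds will be truth assignments to certain variables, and the agenda will consist of these variables and their negations.

*The agenda.* There is one variable $z$, and there are $k+1$ disjoint copies of the following system.

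For each state $q$ there are a variable $y_q$, three register variables, and, if $k$ is odd, one dummy variable. Let $\ell\in\{3,4\}$ be the number of its register and dummy variables, and put $r=(k-1-\ell)/2$. List these $\ell$ variables, and pad the list with the constant 0 to obtain $x_{q,1},\dots,x_{q,r}$.

There are two kinds of *modes*. Each mode has its own *switch* variables and a condition.

- Each transition from $q$ to $q'$ gives a *transition mode* with one switch. Its condition is that the register variables of $q$ and $q'$ satisfy the equations of the transition, and that $y_q=y_{q'}$. For the reset, the last equation is replaced by $y_q\ne y_{q'}$.
- Each pair $(q,j)$ with $1\le j\le r$ gives a *parity mode* with two switches $h,h'$. Its condition is
$$y_q\oplus x_{q,j}\oplus h\oplus h'\oplus z=0.$$

An assignment is a world iff at most one mode, across all copies, has a true switch, and the condition of that mode holds.

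Let $V_q$ consist of $y_q$, the $\ell$ variables in its list, and the $2r$ switches of its parity modes. Then $|V_q|=k$.

*From a BA to $\sigma$.* We may regard relevance sets as sets of variables. The verdicts at each credence function form a world. Since $|R(z)|\le k$, some copy contains no member of $R(z)$. We work in that copy and show that $R(y_q)=V_q$.

Two worlds with all switches false can differ only in $y_q$. By CP, it follows that $y_q\in R(y_q)$.

Let $v$ be another member of $V_q$. It is one of $x_{q,j},h,h'$ for some parity mode. Take a world with $h=h'=1$, and the world obtained from it by flipping both $y_q$ and $z$. Let $P$ be uniform on these two worlds. Obtain $P'$ by flipping $v$ and $y_q$ in both. The resulting assignments are again worlds, and at least one of $h,h'$ remains true.

The only variable whose credence differs between $P$ and $P'$ is $v$. So the verdict on $z$ is unchanged. By CP, exactly one of the values assigned to $x_{q,j},h,h'$ changes. The parity condition holds for both sets of verdicts, so the verdict on $y_q$ changes. Hence $v\in R(y_q)$. As $|V_q|=k$, we obtain $R(y_q)=V_q$.

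Define $\sigma(q,\alpha)$ as the verdict on $y_q$ when $y_q$ has credence $1/2$, the registers of $q$ have credences $\alpha$, and the other members of $V_q$ have credence 0. These credences can be realized with all switches false.

Consider a step from $(q,\alpha)$ to $(q',\alpha')$. By the remark after Definition 4, some credence function makes the switch of this transition certain, gives the registers the credences $\alpha,\alpha'$, gives $y_q$ and $y_{q'}$ credence $1/2$, and makes the dummies certainly false. By CP the switch is believed, so the verdicts satisfy its condition. Thus $\sigma$ is preserved by ordinary steps and changed by resets.

*From $\sigma$ to a BA.* The *default verdict* on a variable is 1 iff its credence is 1. Call a mode *active* if one of its switches has credence 1. At most one mode is active, and its condition then holds with probability 1. We give default verdicts, with the following exceptions. The verdict on a negation is always the opposite one.

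(a) If no parity mode of $q$ is active, $y_q$ is accepted when its credence exceeds $1/2$ and rejected when its credence is below $1/2$. At $1/2$ the verdict is $\sigma(q,\alpha)$, where $\alpha$ lists the register credences of $q$.

(b) If a transition mode is active, its six register variables receive a 0/1 solution of its equations that agrees with all those register credences that are 0 or 1. Such a solution exists by the remark after Definition 4. We choose it as a function of the transition and the six credences.

(c) If a parity mode is active, take the first of $x_{q,j},h,h',y_q$ whose credence lies strictly between 0 and 1, if there is one. Give it the verdict that satisfies the parity condition when the other four entries take their default values.

This rule satisfies CP. The switches of inactive modes are all rejected, so for consistency we need only check the condition of the active mode.

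In an active transition mode, the register credences form a step. The credences of $y_q$ and $y_{q'}$ are equal, or sum to 1 in the case of a reset. So (a) and (b) satisfy the condition.

In an active parity mode, (c) satisfies the condition unless all four listed credences are 0 or 1. In that case the credence of $z$ is also 0 or 1, and the default verdicts satisfy it.

It remains to count the credences consulted.

- The variable $z$ and the transition switches consult only themselves. Parity switches and dummies consult at most five variables.
- A register variable of $q$ consults the three registers of $q$. It also consults a switch and three further registers for each of at most three transitions, and $y_q,h,h',z$ for its parity mode. The total is at most $3+12+4=19$.
- The variable $y_q$ consults only $V_q$. Indeed, suppose that (c) selects $y_q$. Then $x_{q,j},h,h'$ have credences 0 or 1, so the credence of $z$ lies strictly between 0 and 1. The default verdict on $z$ is therefore known to be 0 without consulting $z$.

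Thus $k$-IND holds, and Lemma 6 completes the proof. ∎

Real-valued credences are essential here. Under OD with fixed $n$, a finite agenda has only finitely many aggregators, so the corresponding questions can be settled by enumeration.

## 6 Discussion

Table 1 compares the results with their counterparts under independence. Every row assumes UD and CP, and the first three concern the algebra of $m\ge3$ worlds.

| Further requirements | With IND [17, 18] | With $k$-IND |
|---|---|---|
| CDC, ZP | oligarchies | premise-based oligarchies with at most $k2^{k+3}$ premises |
| CDC, ZP, AN, NEU | trivial rule (NEU not needed) | trivial rule if $2^k<m-1$ |
| CCS, CCP | no BA | no BA if $k<(m-1)/\lceil\log_2m\rceil$ |
| CCS, CCP, on general finite agendas | no BA iff blocked | undecidable for each $k\ge19$ |

*Table 1: The three results with and without independence.*

On algebras, a deductively closed group that preserves certainty faces a choice. It can confine its use of uncertain evidence to a bounded question fixed in advance, or it can let some verdicts depend on more and more propositions as the agenda grows. Theorem 1(1) has the same form as the theorem of Nisan and Szegedy [3] that a Boolean function of bounded degree depends on boundedly many variables, although the proofs differ.

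Several questions remain open. The bound in Theorem 1 is informative only for agendas that are very large relative to $k$. The example showing that exponential growth is necessary uses exponentially many individuals, so a much smaller bound may hold for a fixed group. We have not closed the logarithmic gap in Theorem 4, nor settled decidability for $2\le k\le18$. Finally, our relevance sets do not vary with the profile. Rules that choose their next question in light of earlier answers fall outside these results.
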